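# Nearly tight round complexity of price-based electric vehicle charging coordination with quadratic costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A system operator can coordinate plug-in electric vehicles (PEVs) by broadcasting trial prices and observing the total demand that they induce. This paper asks how many broadcasts are needed to locate the socially optimal price. Generation cost is quadratic, each PEV has private quadratic local costs and a private concave benefit function, and charging power has no hard limit. The $T$ time slots are divided into $m$ known periods, within which each PEV's availability and local cost do not change. A coupling parameter $K$ grows with population size and with price sensitivity. For $K\ge1$ and exact demand measurements, the optimal number of rounds is shown to be $\min\{m,\sqrt K\}$, up to factors polylogarithmic in $T$, $K$ and the inverse accuracy. In particular, polylogarithmically many rounds coordinate any such population with a common charging window and time-invariant costs, whereas general-purpose methods guarantee only about $\min\{T,\sqrt K\}$. The algorithm is deterministic and extends to local costs whose curvature has bounded relative variation. The lower bound covers all randomized price update rules.

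## 1. Introduction

Coordinating a large PEV population through prices leaves battery characteristics and charging preferences with the vehicle owners. The cost of this arrangement is interaction, since every revision of the price requires another exchange with the whole population. The number of exchanges therefore determines whether the approach scales.

Ma, Zou, Ran, Shi, and Hiskens (2016) proposed a scheme in which each PEV minimizes its own cost, including battery degradation and a demand charge, against a broadcast price. They proved linear convergence to the social optimum under a condition that requires $N\kappa\nu<1/2$. Here $N$ is the number of PEVs, $\kappa$ is the slope of the generation marginal cost, and $\nu$ bounds the price sensitivity of a PEV. Their example with 5000 vehicles has $N\kappa\nu\approx0.48$. On the same generation system, the guarantee is lost when the population grows by four percent. It is also lost as local costs become small, which is the regime in which the optimum approaches valley filling.

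Other schemes stabilize the iteration by penalizing deviations (Deori, Margellos, & Prandini, 2019; Gan, Topcu, & Low, 2013; Ma, Callaway, & Hiskens, 2013) or by averaging successive signals or schedules (Grammatico, Parise, Colombino, & Lygeros, 2016; Zhang, Kekatos, & Giannakis, 2017).

For unmodified best responses, the strongest available guarantees come from convex optimization. Suppose $N\kappa\nu\le K$ with $K\ge1$. Up to logarithms, accelerated gradient methods need $\sqrt K$ rounds (Nesterov, 2004) and cutting-plane methods need $T$ rounds. Paes Leme and Wong (2020) developed the latter approach for markets observed through aggregate demand. For arbitrary smooth strongly convex functions, the order $\min\{T,\sqrt K\}$ cannot be improved (Obozov & Gasnikov, 2026).

This paper shows that the charging model of Ma et al. (2016), with quadratic costs, can be exponentially easier. Suppose the slots form $m$ known periods within which each PEV's availability and local cost are constant. Base demand, and hence the efficient price, may still differ in every slot. Then

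$$O\big(m\log^2(2T)\log^2(2TK/\varepsilon)\big)$$

rounds give accuracy $\varepsilon$, however heterogeneous the population. The case studies of Ma et al. have $m=1$. Conversely, every protocol needs more than $\frac1{20}\min\{m,\sqrt K\}$ rounds in the worst case. Thus strong coupling and fine time resolution cost only logarithmic factors, unless the PEVs' private data also distinguish many times of day. The bounds count rounds with exact measurements and place no restriction on computation at the operator.

The upper bound rests on a rigidity property. Fixing $O(m\log 2T)$ linear statistics of the price profile nearly fixes the marginal value of energy of every PEV at once. The remaining price coordinates can then be searched in parallel. The construction borrows three classical tools:

- geometrically growing blocks for monotone sequences (Birgé, 1987);
- elimination by doubling, from selection in sorted arrays (Frederickson & Johnson, 1982);
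- cutting planes with accuracy certificates (Nemirovski, Onn, & Rothblum, 2010).

The lower bound uses random shifts inside a smoothed maximum. Loginov et al. (2026) and Obozov and Gasnikov (2026) used this device for general convex functions. Here it is realized by a population of identical PEVs.

Section 2 sets out the model. Section 3 constructs and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 treats a special case in which one bisection suffices, and Section 6 lists open questions. Table 1 collects the main notation.

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $T,\ m$ | Numbers of slots and of periods |
| $K$ | Upper bound on $N\kappa\nu$ |
| $\chi$ | Shape parameter of the local costs, equal to 1 for quadratics |
| $D(p)$ | Aggregate charging demand at price profile $p$ |
| $A_n(p)$ | Marginal value of energy of PEV $n$ |
| $r(p)$ | Price minus generation marginal cost |
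| $p^{**}$ | Efficient price profile |

## 2. Formulation of price-based coordination

### 2.1. Charging model

There are $N$ PEVs and a set $\mathcal T$ of $T$ slots. PEV $n$ has an availability set $\mathcal T_n\subseteq\mathcal T$ and a capacity $\Gamma_n>0$. Its admissible set $\mathcal U_n$ consists of the vectors $u_n\ge0$ supported on $\mathcal T_n$ with $\|u_n\|_1\le\Gamma_n$. Its utility and the system cost are

$$v_n(u_n)=h_n(\|u_n\|_1)-\sum_{t\in\mathcal T_n}g_{nt}(u_{nt}),\qquad J(u)=\sum_t c\Big(d_t+\sum_n u_{nt}\Big)-\sum_n v_n(u_n).$$

Here $d_t$ is the base demand, $c$ the generation cost, $g_{nt}$ the local cost and $h_n$ the benefit function. Four assumptions are made.

**(A1)** The function $c$ is quadratic, with $c''=\kappa>0$.

**(A2)** Each $h_n$ is concave and continuously differentiable on $[0,\Gamma_n]$. Each $g_{nt}$ is differentiable and $(1/\nu)$-strongly convex on $[0,\infty)$. Also $N\kappa\nu\le K$, where $K\ge1$.

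**(A3)** The horizon is partitioned into $m$ nonempty *periods*, which need not be intervals. Each $\mathcal T_n$ is a union of periods, and $g_{ns}=g_{nt}$ whenever $s,t\in\mathcal T_n$ lie in the same period.

For $t\in\mathcal T_n$, let $\psi_{nt}(a)$ be the maximizer of $au-g_{nt}(u)$ over $u\ge0$. This function is nondecreasing and $\nu$-Lipschitz. It vanishes up to $b_{nt}=g'_{nt}(0)$ and equals $[g'_{nt}]^{-1}$ thereafter. Set $\psi_{nt}=0$ for $t\notin\mathcal T_n$.

**(A4)** There is a constant $\chi\ge1$ with the following property. For each $n$ and $t\in\mathcal T_n$, the right derivative $\psi'_{nt}$ exists and is bounded below on $[b_{nt},\infty)$ by some $\underline\nu_{nt}>0$. Its total variation on $\mathbb R$ is at most $\chi\underline\nu_{nt}$.

Assumption (A3) always holds with $m=T$. It holds with $m\le e+1$ when local costs are time-invariant and the windows are intervals whose endpoints take $e$ distinct values.

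Quadratic local costs satisfy (A4) with $\chi=1$, whatever their coefficients. If each $g''_{nt}$ is monotone and varies by a factor of at most $\rho$, then $\chi=2\rho$ suffices. Only the values of $g_{nt}$ on $[0,\Gamma_n]$ affect the problem, so it may be extended quadratically beyond $\Gamma_n$.

### 2.2. Optimal responses and the efficient price

Given $p\in\mathbb R^T$, PEV $n$ selects the minimizer $u_n^*(p)$ of $J_n(u_n;p)=\langle p,u_n\rangle-v_n(u_n)$ over $\mathcal U_n$. Write $D(p)=\sum_n u_n^*(p)$ and

$$E_n(A;p)=\sum_t\psi_{nt}(A-p_t).$$

Let $A_n(p)$ be the least $A$ such that

$$E_n(A;p)\ge\Gamma_n\quad\text{or}\quad A\ge h_n'\big(\min\{E_n(A;p),\Gamma_n\}\big).\tag{1}$$

The set defined by (1) is closed. It contains all large $A$, and it excludes all very negative $A$, for which $E_n=0$. Hence $A_n(p)$ exists. Part (i) of the next lemma is the response formula of Ma et al. (2016, Theorem 4.1).

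**Lemma 2.1.**

(i) *The optimal response is $u^*_{nt}(p)=\psi_{nt}(A_n(p)-p_t)$.*

(ii) *If $s\ge0$ and $E_n(A+s;x)\ge E_n(A;p)$ for all $A$, then $A_n(x)\le A_n(p)+s$.*

**Proof.** At $A=A_n(p)$, continuity gives $E_n\le\Gamma_n$ and $A\le h_n'(E_n)$, with equality in at least one. The proposed response satisfies $p_t+g_{nt}'(u_{nt})\ge A$ on $\mathcal T_n$, with equality where $u_{nt}>0$. These are the KKT conditions, with capacity multiplier $h_n'(E_n)-A$. This proves (i).

Since $h_n'$ is nonincreasing, condition (1) is preserved when both $A$ and the value of $E_n$ increase. This proves (ii). ∎

Put $p_t^0=c'(d_t)$ and define

$$f(p)=\tfrac12\|p-p^0\|_2^2-\kappa\sum_n J_n(u_n^*(p);p),\qquad r(p)=p-p^0-\kappa D(p).$$

Thus $r_t(p)=p_t-c'(d_t+D_t(p))$.

**Lemma 2.2.**

(i) *The function $f$ is 1-strongly convex. Its gradient is $r$, which is $(1+K)$-Lipschitz in the Euclidean norm.*

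(ii) *Let $p^{**}$ be the unique zero of $r$. Then $u^{**}=u^*(p^{**})$ minimizes $J$, and*

$$J(u^*(p))-J(u^{**})\le\frac{K(K+2)}{2\kappa}\|p-p^{**}\|_2^2.\tag{2}$$

(iii) *If $s,t$ lie in the same period and $d_s\le d_t$, then $p_s^{**}\le p_t^{**}$.*

**Proof.** Each $J_n(\cdot;p)$ is $(1/\nu)$-strongly convex on $\mathcal U_n$, so $u_n^*$ is $\nu$-Lipschitz. The optimal value is concave in $p$, with gradient $u_n^*(p)$. This gives (i).

Expanding $c$ about the load induced by $p^{**}$ gives

$$J(u)-J(u^{**})=\frac\kappa2\Big\|\sum_n(u_n-u_n^{**})\Big\|_2^2+\sum_n\big[J_n(u_n;p^{**})-J_n(u_n^{**};p^{**})\big].$$

Every term is nonnegative. For $u=u^*(p)$, the first term is at most $\frac\kappa2(N\nu)^2\|p-p^{**}\|_2^2$. Each bracket is at most $\langle p^{**}-p,u_n-u_n^{**}\rangle\le\nu\|p-p^{**}\|_2^2$. This gives (ii).

If $p_s^{**}>p_t^{**}$ in (iii), then $D_s(p^{**})\le D_t(p^{**})$ by Lemma 2.1(i) and (A3). The equation $r(p^{**})=0$ then gives $p_s^{**}\le p_t^{**}$, a contradiction. ∎

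### 2.3. Coordination protocols

The operator knows $c$, $d$, the partition, the bounds $K$ and $\chi$, and a number $\varrho_{\max}>0$ such that $p^{**}\in[0,\varrho_{\max}]^T$. All other PEV data are private.

In one *round*, the operator broadcasts any $p\in\mathbb R^T$ and observes $D(p)$, or equivalently $r(p)$. A *protocol* chooses its broadcasts and a final price $\hat p$ by measurable rules, which may be adaptive and randomized. It has *accuracy* $\varepsilon$ if

$$\mathbb E\|\hat p-p^{**}\|_1\le\varepsilon\varrho_{\max}$$

on every instance. The PEVs then charge according to $u^*(\hat p)$, whose efficiency is controlled by (2). For $0<\varepsilon\le1$, write

$$L=\log_2(2TK/\varepsilon).$$

## 3. Coordination in few rounds

The algorithm separates a price profile into a short list of block statistics and the remaining detail. Lemma 3.1 shows that the detail has little influence on any $A_n$. Lemmas 3.2 and 3.3 use this to optimize the detail in polylogarithmically many rounds. Theorem 3.1 then optimizes the block statistics by cutting planes.

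Throughout this section, money is measured in units for which $\varrho_{\max}=1$. This leaves $K$ and $\chi$ unchanged.

### 3.1. Block structure of price profiles

Let $S=\lceil288\chi\rceil$. In a period with $T'$ slots, rank the slots from $1$ to $T'$ by nondecreasing base demand. Define *pivot* ranks by

$$k_1=1,\qquad k_{i+1}=\min\{T',\,k_i+\lfloor k_i/S\rfloor+1\},$$

stopping when $T'$ is reached. The slots ranked strictly between $k_i$ and $k_{i+1}$, if there are any, form a *block* $B_i$. Its *color* is $i\bmod S$.

Except possibly at the last pivot, $k_{i+1}\ge(1+1/S)k_i$. Since $(1+1/S)^S\ge2$, it follows that

$$|B_i|\le k_i/S,\qquad k_{i+S}\ge2k_i\ \text{ whenever }k_{i+S}<T'.\tag{3}$$

It also follows that each period has at most $2+S\log_2T$ pivots.

For a block $B$, denote the prices at its lower and upper pivots by $\underline p_B$ and $\overline p_B$. Let $X$ be the polytope of profiles $p\in[0,1]^T$ such that:

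- the pivot prices in each period are nondecreasing in rank;
- $\underline p_B\le p_t\le\overline p_B$ for every block $B$ and every $t\in B$.

By Lemma 2.2(iii), $p^{**}\in X$.

Let $\pi p\in\mathbb R^\ell$ list all pivot prices and all block sums $\sum_{t\in B}p_t$. The linear map $\pi$ is onto and $X$ has nonempty interior, so $\pi X$ has positive volume. Its dimension satisfies

$$\ell\le2m(2+S\log_2T).\tag{4}$$

Finally, define

$$\|v\|_*=\max_B\frac1{|B|}\sum_{t\in B}|v_t|,$$

with value zero if there are no blocks.

**Lemma 3.1 (Rigidity).** *Let $p,x\in X$ have the same pivot prices. Suppose their block sums agree, except possibly on blocks of a single color. Then every PEV satisfies*

$$|A_n(x)-A_n(p)|\le\frac{3\chi}{S}\|x-p\|_*.$$

**Proof.** Put $\delta=\|x-p\|_*$ and fix a period. With sums taken over that period, define

$$G_p(a)=\sum_t(a-p_t)_+.$$

Let $k(a)$ be the largest pivot rank whose price is less than $a$, or zero if there is none. The function $k$ is nondecreasing. Under both profiles, all slots of rank at most $k(a)$ have prices below $a$.

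Compare $G_x(a)$ with $G_p(a)$. The pivots contribute equally. A block with $\underline p_B\ge a$ contributes zero to both. A block with $\overline p_B\le a$ contributes $|B|a$ minus its block sum.

A discrepancy can therefore come from only two sources. One is the single block, if any, with $\underline p_B<a<\overline p_B$. The other is the blocks of the exceptional color with $\underline p_B<a$. All these blocks have lower pivot rank at most $k(a)$. By (3), the first source has at most $k(a)/S$ slots and the second at most $2k(a)/S$. Hence

$$|G_x(a)-G_p(a)|\le3\delta\,k(a)/S.\tag{5}$$

Suppose PEV $n$ is available in this period, and drop the subscripts on $\psi$, $b$ and $\underline\nu$. By (A4),

$$\psi(a)=\int(a-y)_+\,d\mu(y)$$

for a signed measure $\mu$ on $[b,\infty)$ of total variation at most $\chi\underline\nu$. Put $s=3\chi\delta/S$. For every $A$, inequality (5) gives

$$\Big|\sum_t\big[\psi(A-x_t)-\psi(A-p_t)\big]\Big|\le\int|G_x(A-y)-G_p(A-y)|\,d|\mu|(y)\le s\underline\nu\,k(A-b).$$

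On the other hand, at least $k(A-b)$ slots have $A-x_t>b$. Replacing $A$ by $A+s$ therefore increases $\sum_t\psi(A-x_t)$ by at least $s\underline\nu\,k(A-b)$.

Summing over the available periods yields $E_n(A+s;x)\ge E_n(A;p)$. Lemma 2.1(ii) gives $A_n(x)\le A_n(p)+s$. Exchanging $x$ and $p$ completes the proof. ∎

The factor $3\chi/S$ does not depend on the population size, the price sensitivities or the benefit functions.

### 3.2. Optimization with fixed block statistics

For $\theta\in\pi X$, let $X_\theta=\{p\in X:\pi p=\theta\}$. Apart from the fixed pivot coordinates, this set is a product over blocks of sets of the form

$$Z=\Big\{z\in[\underline p_B,\overline p_B]^B:\ \sum_{t\in B}z_t=\sigma_B\Big\}.\tag{6}$$

If the values $A_n$ were exactly constant on $X_\theta$, minimizing $f$ there would split into one separable resource allocation problem per block. The next lemma solves such a problem from readings that are reliable only away from the solution.

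Fix $q\in Z$ and $\delta>0$, and put $\eta=\delta/32$. A *probe* is a vector $x\in[\underline p_B,\overline p_B]^B$, which need not satisfy the sum constraint. It returns a real *reading* $\rho_t$ for each $t\in B$. Call a pair $(z,\lambda)\in Z\times\mathbb R$ *consistent* if $\|z-q\|_1\le|B|\delta$ and, for every probe made and every $t\in B$,

$$x_t>z_t+\eta\ \Rightarrow\ \rho_t>\lambda,\qquad x_t<z_t-\eta\ \Rightarrow\ \rho_t<\lambda.\tag{7}$$

**Lemma 3.2.** *There is an adaptive rule that makes at most $68\log_2(2|B|)$ probes, each satisfying $\|x-q\|_1\le2|B|\delta$, with the following property. Whatever the readings, any two consistent pairs $(z,\lambda)$ and $(z',\lambda')$ satisfy $\|z-z'\|_1\le|B|\delta/2$.*

The Appendix gives the rule and its analysis.

**Lemma 3.3.** *Given $\theta\in\pi X$ and $0<\xi\le1$, the operator can find a profile $q\in X_\theta$, together with $r(q)$, such that*

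$$\langle r(q),y-q\rangle\ge-\xi\qquad\text{for all }y\in X_\theta.\tag{8}$$

*This takes $O(S\log(2T)\log(2TK/\xi))$ rounds, and every broadcast lies in $X$.*

**Proof.** Let $q^\circ$ minimize $f$ over $X_\theta$. The optimality conditions provide a multiplier $\lambda_B$ for each block such that, for $t\in B$,

$$q_t^\circ<\overline p_B\ \Rightarrow\ r_t(q^\circ)\ge\lambda_B,\qquad q_t^\circ>\underline p_B\ \Rightarrow\ r_t(q^\circ)\le\lambda_B.\tag{9}$$

The operator maintains $q\in X_\theta$ and a bound $\delta\ge\|q-q^\circ\|_*$. Initially $q$ is any point of $X_\theta$ and $\delta=1$.

A *phase* treats the $S$ colors one after another. For the current color, the rule of Lemma 3.2 is run simultaneously on all blocks of that color, in all periods. Every other coordinate, including those of blocks that have finished, is held at its value in $q$. The readings are the entries of $r(x)$, where $x$ is the profile broadcast. A phase takes at most $68S\log_2(2T)$ rounds.

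Each broadcast $x$ lies in $X$ and satisfies $\|x-q^\circ\|_*\le3\delta$. It shares its pivot prices with $q^\circ$, and its block sums differ from those of $q^\circ$ on at most one color. Lemma 3.1 gives

$$|A_n(x)-A_n(q^\circ)|\le9\chi\delta/S\le\eta\qquad\text{for all }n.$$

Suppose $t\in B$ and $x_t>q_t^\circ+\eta$. Then $A_n(x)-x_t<A_n(q^\circ)-q_t^\circ$ for every $n$, so $D_t(x)\le D_t(q^\circ)$. Also $q_t^\circ<x_t\le\overline p_B$. By (9),

$$r_t(x)>r_t(q^\circ)\ge\lambda_B.$$

Symmetrically, $x_t<q_t^\circ-\eta$ implies $r_t(x)<\lambda_B$. Hence $(q^\circ|_B,\lambda_B)$ is consistent for every block.

At the end of the phase, the operator picks any consistent pair $(z,\lambda)$ for each block and replaces $q|_B$ by $z$. The new profile lies in $X_\theta$, and by Lemma 3.2 the bound $\delta$ can be halved. After $P$ phases,

$$\|q-q^\circ\|_2\le\|q-q^\circ\|_1\le T2^{-P}.$$

The diameter of $X$ is at most $\sqrt T$, and $r$ vanishes at $p^{**}\in X$. Therefore

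$$\|r(x)\|_2\le(1+K)\sqrt T\qquad\text{for all }x\in X.\tag{10}$$

For $y\in X_\theta$, write

$$\langle r(q),y-q\rangle=\langle r(q^\circ),y-q^\circ\rangle+\langle r(q^\circ),q^\circ-q\rangle+\langle r(q)-r(q^\circ),y-q\rangle.$$

The first term is nonnegative by optimality. Each of the other two is at least $-(1+K)T^{3/2}2^{-P}$. Thus (8) holds for $P=\lceil\log_2(2(1+K)T^{3/2}/\xi)\rceil$. One further broadcast supplies $r(q)$. ∎

### 3.3. Decentralized coordination algorithm

Inequality (8) allows the whole set $X_\theta$ to be removed by one cut. Progress can therefore be measured by volume in dimension $\ell$ instead of $T$.

**Algorithm 1 (Block price coordination).**

- Set $\xi=\varepsilon^2/(2T)$, $\gamma=\xi/(2(1+K)T)$, $X_1=X$ and $i=1$.
- While $\operatorname{vol}(\pi X_i)\ge\gamma^\ell\operatorname{vol}(\pi X)$:
  - Let $\theta_i$ be the centroid of $\pi X_i$.
  - Apply Lemma 3.3 to $\theta_i$ and $\xi$, obtaining $q^{(i)}$ and $r^{(i)}=r(q^{(i)})$.
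  - Set $X_{i+1}=\{y\in X_i:\langle r^{(i)},y-q^{(i)}\rangle<-\xi\}$ and increase $i$ by one.
- Find weights $\alpha_j\ge0$ on the completed steps, summing to one, such that

$$\sum_j\alpha_j\langle r^{(j)},q^{(j)}-y\rangle\le2\xi\qquad\text{for all }y\in X.\tag{11}$$

- Announce $\hat p=\sum_j\alpha_jq^{(j)}$.

**Theorem 3.1.** *Assume (A1)–(A4), and let $0<\varepsilon\le1$. Algorithm 1 is well defined and returns a price with $\|\hat p-p^{**}\|_1\le\varepsilon\varrho_{\max}$. It uses*

$$O\big(\chi^2m\log^2(2T)\,L^2\big)$$

*rounds, where the implied constant is absolute.*

**Proof.** The sets $\pi X_i$ are convex and bounded, and $\theta_i\in\pi X$. By (8), $\theta_i\notin\pi X_{i+1}$. Hence $\pi X_{i+1}$ lies in a closed half-space whose boundary passes through $\theta_i$.

Grünbaum (1960) proved that a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume on either side. The loop therefore ends after $O(\ell\log(1/\gamma))=O(\ell L)$ steps. Each step takes $O(S\log(2T)L)$ rounds, so (4) gives the stated count.

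To show that the weights exist, suppose some $y\in X$ satisfies $\langle r^{(j)},y-q^{(j)}\rangle\le-2\xi$ for every completed step $j$. By (10), every $y'\in y+\gamma(X-y)$ then satisfies

$$\langle r^{(j)},y'-q^{(j)}\rangle\le-2\xi+\gamma(1+K)T<-\xi.$$

This scaled copy of $X$ is contained in $X$ and survives all the cuts. Its image under $\pi$ has volume $\gamma^\ell\operatorname{vol}(\pi X)$, which contradicts termination. Consequently

$$\max_{y\in X}\min_j\langle r^{(j)},q^{(j)}-y\rangle\le2\xi,$$

and the minimax theorem provides weights satisfying (11).

Finally, take $y=p^{**}$ in (11). Strong convexity of $f$ gives

$$\|\hat p-p^{**}\|_2^2\le\sum_j\alpha_j\|q^{(j)}-p^{**}\|_2^2\le\sum_j\alpha_j\langle r^{(j)},q^{(j)}-p^{**}\rangle\le\varepsilon^2/T.$$

The Cauchy–Schwarz inequality yields $\|\hat p-p^{**}\|_1\le\varepsilon$. ∎

**Remarks:**

(i) The PEVs keep no state and pay no deviation penalty. Their task is the same as in Ma et al. (2016), and only the operator's rule has changed.

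(ii) Assumption (A1) can be relaxed to $0<\kappa_0\le c''\le\kappa$ on $\mathbb R$. Replace $r_t(p)$ by $\kappa([c']^{-1}(p_t)-d_t-D_t(p))$. This map is the gradient of a 1-strongly convex function and is $(K+\kappa/\kappa_0)$-Lipschitz. The ordering in Lemma 2.2(iii) and the sign comparisons in Lemma 3.3 are unaffected. Theorem 3.1 then holds with $K+\kappa/\kappa_0$ in place of $K$ inside $L$.

(iii) The constants are large, and blocks appear only in periods with more than $S\ge288$ slots. Theorem 3.1 identifies how the round count scales and is not tuned for short horizons. Section 5 gives a rule with small constants for a special case.

## 4. Limits of price-based coordination

The dependence on $m$ in Theorem 3.1 cannot be avoided. A price-sensitive PEV puts its limited energy into the few periods that it finds cheapest, so one response says little about its costs elsewhere.

**Theorem 4.1.** *Fix any partition into $m$ periods, any $K\ge1$ and any $N\ge1$. There is a distribution over instances with the following properties. All instances have the same public data, $N$ identical PEVs, quadratic costs and benefits, and $N\kappa\nu=K$. Every protocol using at most $\frac1{20}\min\{m,\sqrt K\}$ rounds has*

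$$\mathbb E\|\hat p-p^{**}\|_1\ge m\varrho_{\max}/192.$$

**Proof.** *The instances.* Let $c(y)=y^2/2$ and $\varrho_{\max}=2$. Choose one slot $t_j$ in each period $j$. Set $d_t=0$ on these slots and $d_t=2$ elsewhere. Draw $b_1,\dots,b_m$ independently and uniformly from $[0,1]$. Every PEV is always available and has, for $t$ in period $j$,

$$g_{nt}(u)=\frac N{2K}u^2+b_ju,\qquad\Gamma_n=\frac{2m}N,\qquad h_n(\omega)=-\frac N{2m}(\omega-\Gamma_n)^2.$$

The PEVs share a common value $A(p)$, and

$$D_t(p)=K\big(A(p)-b_j-p_t\big)_+,\qquad\sum_tD_t(p)\le2m.\tag{12}$$

Put $\zeta=K/(K+1)\in[1/2,1)$ and let $\bar b$ be the average of the $b_j$. The efficient solution is

$$A=\frac{2+\zeta\bar b}{1+\zeta}\in(1,2),\qquad p_{t_j}^{**}=\zeta(A-b_j),\qquad p_t^{**}=2\ \text{ elsewhere}.\tag{13}$$

Indeed, these values give $D_{t_j}=p_{t_j}^{**}$ and zero demand elsewhere. Total demand is below $2m$, and the marginal benefit is $2-\zeta(A-\bar b)=A$.

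By (13), $p_{t_j}^{**}$ is affine in $b_j$ when the other offsets are fixed. The magnitude of its slope is at least $\zeta/(1+\zeta)\ge1/3$.

*Disclosure.* Fix the protocol's random seed. Put

$$w=1/\min\{m,\sqrt K\},\qquad s=\lfloor2mw\rfloor+1\le3mw.$$

All offsets are initially hidden. Given a broadcast $p$, let $\check p_j$ be its lowest price in period $j$, and call $b_j+\check p_j$ the *score* of that period. If fewer than $s$ offsets remain hidden, disclose them all. Otherwise proceed in two steps.

1. Disclose the $s$ hidden offsets with the smallest scores. Let $\tau$ be the largest of these scores.
2. Disclose every further hidden offset whose score is at most $\tau+w$.

The disclosed offsets determine the response. At $A=\tau+w$, the periods from step 1 alone would draw at least $Ksw>2mKw^2\ge2m$. Hence $A(p)<\tau+w$ by (12). For $A\le\tau+w$, the periods still hidden contribute nothing to $E_n(A;p)$. It follows that the record of disclosures determines all responses, all later broadcasts and $\hat p$.

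Ties between hidden scores have probability zero. The outcome of each step specifies the disclosed values and imposes a separate lower bound on each remaining offset. By induction, conditionally on the record, the hidden offsets are independent and $b_j$ is uniform on a known interval $(\beta_j,1]$.

*Counting disclosures.* Call an offset *low* if it is at most $1/2$. After step 1, each hidden offset has $\beta_j\ge\tau-\check p_j$. It is both low and disclosed in step 2 only if $b_j\le\min\{1/2,\beta_j+w\}$. This has conditional probability zero if $\beta_j\ge1/2$, and at most $2w$ otherwise.

A round therefore discloses at most $s+2mw\le5mw$ low offsets in expectation. At most $1/(20w)$ rounds disclose at most $m/4$ of them in expectation, while the expected number of low offsets is $m/2$.

*The error.* Let $H$ be the set of periods that remain hidden at the end and have $\beta_j<1/2$. This set is determined by the record and contains every period with a hidden low offset. Thus $\mathbb E|H|\ge m/4$.

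For $j\in H$, condition on the record and on all other offsets. Then $\hat p_{t_j}$ is fixed, and $p_{t_j}^{**}$ is uniform on an interval of length at least $1/6$. The expected error in that coordinate is at least $1/24$. Summing over $H$ and averaging over the seed gives

$$\mathbb E\|\hat p-p^{**}\|_1\ge m/96=m\varrho_{\max}/192.\qquad∎$$

Since the PEVs are identical, the bound also holds if the operator sees every individual charging proposal.

**Corollary 4.1 (Round complexity).** *Fix a partition of $T$ slots into $m$ periods, together with $K\ge1$, $\chi\ge1$ and $0<\varepsilon\le1/200$. Let $R^*$ be the least number of rounds in which a protocol attains accuracy $\varepsilon$ on all instances satisfying (A1)–(A4). For an absolute constant $C$,*

$$\tfrac1{20}\min\{m,\sqrt K\}<R^*\le C\min\big\{\chi^2m\log^2(2T)L^2,\ \sqrt K\,L\big\}.$$

*The same bounds hold, with $\chi=1$, for the class with quadratic local costs.*

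**Proof.** The lower bound is Theorem 4.1, and the first upper bound is Theorem 3.1.

For the second, consider a 1-strongly convex function with $M$-Lipschitz gradient and minimizer $x^*$. After $k$ gradient evaluations, the accelerated method of Nesterov (2004, Section 2.2) satisfies

$$\|x_k-x^*\|_2^2\le(M+1)e^{-k/\sqrt M}\|x_0-x^*\|_2^2.$$

Apply it to $f$ with $M=1+K$ and $x_0=0$. Then $O(\sqrt K\,L)$ rounds suffice. ∎

## 5. Illustration: fully charged PEVs with a common window

When all PEVs share one window and take a full charge, the approximate separation of Section 3 can be replaced by an exact one.

**Proposition 5.1.** *Assume (A1) and (A2). Suppose every PEV is always available, has a time-invariant quadratic local cost $g_n$, and satisfies $h_n'\ge g_n'(\Gamma_n)+\varrho_{\max}$ on $[0,\Gamma_n]$. For every $R\ge1$, a deterministic protocol with $R$ rounds attains*

$$\|\hat p-p^{**}\|_\infty\le2^{-R}\,T\varrho_{\max}.$$

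*The protocol needs no knowledge of $N$, $\nu$ or $K$.*

**Proof.** Number the slots by nondecreasing base demand. Consider nondecreasing profiles with $p_1\le\varrho_{\max}$, which include $p^{**}$. At any such profile the KKT conditions force a full charge. Thus $u_{nt}^*=\nu_n(a_n-p_t)_+$ for some $a_n$, where $\nu_n=1/g_n''$ and $\sum_tu_{nt}^*=\Gamma_n$.

Introduce the coordinates $y_k=\sum_{t\le k}(p_k-p_t)$. Treating the cases $a_n\ge p_k$ and $a_n<p_k$ separately gives

$$\sum_{t\le k}(u_{nt}^*-u_{nk}^*)=\min\{\Gamma_n,\nu_ny_k\}.$$

It follows that

$$\sum_{t\le k}\big(r_k(p)-r_t(p)\big)=y_k+\kappa\sum_n\min\{\Gamma_n,\nu_ny_k\}-\sum_{t\le k}(p_k^0-p_t^0).\tag{14}$$

The left side is observable. The right side is a strictly increasing function of $y_k$ alone, and it vanishes at $y_k^{**}\in[0,T\varrho_{\max}]$. One broadcast therefore reveals the sign of $y_k-y_k^{**}$ for every $k$.

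Bisect $[0,T\varrho_{\max}]$ for all $k\ge2$ simultaneously, keeping the lower half in case of equality. The targets $y_k^{**}$ are nondecreasing in $k$, so the midpoints are also nondecreasing. With $y_1=0$, they are realized by the profile

$$p_1=0,\qquad p_{k+1}-p_k=(y_{k+1}-y_k)/k.$$

After $R$ rounds, each midpoint is within $2^{-R-1}T\varrho_{\max}$ of its target. For $k\ge2$,

$$p_k-p_1=\frac{y_k}{k-1}+\sum_{i=2}^{k-1}\Big(\frac1{i-1}-\frac1i\Big)y_i$$

is a convex combination of the $y_i$, so it obeys the same error bound.

Finally, add a constant to the profile so that its sum equals $\sum_tp_t^{**}=\sum_tp_t^0+\kappa\sum_n\Gamma_n$. This sum is known after the first round. The shift at most doubles the error bound. ∎

For a day of 96 quarter-hour slots, 20 rounds locate every price to within $10^{-4}\varrho_{\max}$. This holds for any number of PEVs and for arbitrarily small positive curvature of the degradation costs.

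## 6. Conclusions

For quadratic costs and a known partition into $m$ periods, the number of price broadcasts needed to coordinate PEV charging is $\min\{m,\sqrt K\}$, up to polylogarithmic factors. With a bounded number of periods, unmodified best responses to a common price suffice to reach the social optimum to high accuracy in polylogarithmically many rounds. No weak-coupling condition is needed.

Two questions remain open. The lower bound relies on private costs that differ between periods. It does not decide whether many distinct arrival and departure times are costly when local costs are time-invariant. Also, hard limits on charging power violate (A4), so Theorem 3.1 does not cover them.

## Appendix. Proof of Lemma 3.2

### A.1. The probing rule

The rule consists of an upward search and a downward search. The upward search starts from $W_0=B$. At stage $i=0,1,\dots$, provided $W_i$ is nonempty, it makes the 34 probes indexed by $j=0,\dots,33$, given by

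$$x_t=\min\{\overline p_B,\ q_t+j2^i\eta\}\quad(t\in W_i),\qquad x_t=q_t\quad(t\notin W_i).$$

Put $y_{it}=q_t+33\cdot2^i\eta$, and call $t\in W_i$ *eligible* if $y_{it}\le\overline p_B$. The set $W_{i+1}$ consists of the $\lfloor|B|/2^{i+1}\rfloor$ eligible slots with the smallest readings in the probe $j=33$. Ties are broken arbitrarily, and all eligible slots are kept if there are fewer than this number.

The downward search is the mirror image. It subtracts the steps, clips at $\underline p_B$, and keeps the largest readings.

Each search has at most $\log_2(2|B|)$ stages. Since $|W_i|\le|B|/2^i$, every probe satisfies $\|x-q\|_1\le33|B|\eta\le2|B|\delta$.

### A.2. Spacing of the probed values

Let $(z,\lambda)$ be consistent. Since $z$ and $q$ have the same sum,

$$\sum_t(z_t-q_t)_+\le|B|\delta/2.$$

Consider an eligible slot at stage $i$ whose last reading is below $\lambda$. By (7), it has $y_{it}\le z_t+\eta$. Hence $z_t-q_t\ge32\cdot2^i\eta=2^i\delta$. There are at most $\lfloor|B|/2^{i+1}\rfloor$ such slots. They have the smallest readings among the eligible slots, so all of them belong to $W_{i+1}$.

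If $t\in W_i$ and $z_t-\eta>y_{it}$, then $t$ is eligible, and its last reading is below $\lambda$ by (7). Therefore

$$t\in W_i\ \text{ and }\ z_t-\eta>y_{it}\quad\Longrightarrow\quad t\in W_{i+1}.\tag{15}$$

Now let $V$ be a nonempty open subinterval of $(q_t,z_t-\eta)$ containing no probed value of coordinate $t$. Let $i$ be the least index with $z_t-\eta\le y_{it}$. Repeated use of (15) gives $t\in W_i$.

Stage $i$ probes every point $q_t+j2^i\eta$ that lies in $[q_t,z_t-\eta]$. Thus $V$ has length at most $2^i\eta$. If $i\ge1$, minimality of $i$ gives $33\cdot2^{i-1}\eta<z_t-q_t$. In all cases,

$$\operatorname{length}(V)\le\eta+\tfrac2{33}|z_t-q_t|.\tag{16}$$

The downward search gives the same bound for open subintervals of $(z_t+\eta,q_t)$ containing no probed value.

### A.3. Distance between consistent pairs

Let $(z,\lambda)$ and $(z',\lambda')$ be consistent, labeled so that $\lambda'\ge\lambda$. Suppose $z_t-z_t'>2\eta$, and consider $V=(z_t'+\eta,z_t-\eta)$.

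No probed value of coordinate $t$ lies in $V$, since (7) would give $\rho_t>\lambda'\ge\lambda>\rho_t$. In particular $q_t\notin V$. Hence $V$ is contained either in $(q_t,z_t-\eta)$ or in $(z_t'+\eta,q_t)$. Applying (16) to the appropriate pair gives

$$(z_t-z_t')_+\le3\eta+\tfrac2{33}\big(|z_t-q_t|+|z_t'-q_t|\big).$$

This inequality also holds when $z_t-z_t'\le2\eta$. Since $z$ and $z'$ have the same sum,

$$\|z-z'\|_1=2\sum_t(z_t-z_t')_+\le\Big(\frac6{32}+\frac8{33}\Big)|B|\delta<\frac{|B|\delta}2.\qquad∎$$
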